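\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^{N-1}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\fm}{\mathfrak m}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\pt}{\partial}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\al}{\alpha}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\df}{\,\mathrm d}
\DeclareMathOperator{\Div}{div}
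\DeclareMathOperator{\Sec}{Sec}

\begin{document}

\title{\bf Approximation and Controllability of Hyperbolic Equations
with Several Interior Degenerate Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the wave equation with coefficient $\prod_j|x-a_j|^{\al_j}$,
$0<\al_j<2$, in a smooth bounded domain of $\R^N$, $N\ge2$, containing the
finitely many fixed points $a_j$. The control acts on the whole boundary. If the
total order $A=\sum_j\al_j$ is less than $2$, we prove exact null
controllability beyond an explicit time, with bounds that are uniform along the
uniformly hyperbolic approximations of Yang and Guo. If $A=2$, controllability
holds in every such domain, for large times, if and only if the points do not lie
in a two-dimensional plane. If $A>2$ and the points lie in an affine subspace of
codimension two, it fails in large domains. The proof combines a nonsmooth convex
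function with a one-sided estimate at each degenerate point.
\end{abstract}

\section{Introduction}\label{S1}

For uniformly hyperbolic equations, the Hilbert Uniqueness Method \cite{Lions}
reduces boundary controllability to an observability inequality. The latter can be
obtained by multipliers \cite{Lions}, by Riemannian convexity \cite{Yao}, or by
microlocal analysis \cite{BLR,BG}. For degenerate hyperbolic equations, much of the
theory is one-dimensional; see \cite{ACL,BC,Gueye}.

In higher dimensions the basic model has the coefficient $|x|^\al$, $0<\al<2$.
Yang and Wu \cite{YW} controlled it from an interior region containing the origin.
Yang and Guo \cite{YG} controlled it from the boundary alone. They replaced $|x|$
by the $C^{2,1}$ function
\begin{equation}\label{psi}
\psi_\e(x)=\frac{3\e}{8}+\frac{3|x|^2}{4\e}-\frac{|x|^4}{8\e^3}\quad(|x|<\e),
\qquad \psi_\e(x)=|x|\quad(|x|\ge\e),
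\end{equation}
and showed that the multiplier $H(x)=x$ gives observability uniformly in $\e$.
This scheme has since been applied to stabilization \cite{YGZZ}, and the same
multiplier is used for rough coefficients in \cite{EIMO}. These arguments are
organized around a single center.

We ask whether the approximation remains uniformly observable when the degenerate
point is split into several. Let $N\ge2$, let $\Om\subset\R^N$ be a bounded domain
with $C^\infty$ boundary, and let $\cS=\{a_1,\dots,a_n\}\subset\Om$ consist of
distinct points. For $\al_j\in(0,2)$ and $\e\ge0$, put
\[
w_\e(x)=\prod_{j=1}^n\psi_\e(x-a_j)^{\al_j},\qquad
w=w_0=\prod_{j=1}^n|x-a_j|^{\al_j},\qquad A=\sum_{j=1}^n\al_j .
\]
With $Q=\Om\times(0,T)$ and $\Sigma=\pt\Om\times(0,T)$, consider
\begin{equation}\label{eq}
\begin{cases}
\pt_{tt}\vp-\Div(w_\e\nabla\vp)=0&\text{in }Q,\\
\vp=0&\text{on }\Sigma,\\
(\vp,\pt_t\vp)(0)=(\vp^0,\vp^1)\in H^1_0(\Om;w_\e)\times L^2(\Om).
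\end{cases}
\end{equation}
Its conserved energy is
$E_\e=\frac12\int_\Om(|\pt_t\vp|^2+w_\e|\nabla\vp|^2)\df x$.

Two difficulties appear when $n\ge2$. First, if $\Om$ contains a ray joining two
degenerate points, then no $C^1$ vector field satisfies the multiplier condition of
\cite{YG} for the coefficient $w$ (Remark \ref{nomult}). Second, each $a_j$ is a
cone point of the metric $g=w^{-1}\mathrm dx^2$, and cone points diffract waves
\cite{CT,MW}. A diffracted ray can travel between two of them forever.

The closest earlier results concern this weak trapping. Duyckaerts \cite{Du} proved
resolvent estimates for the flat Laplacian with several inverse-square potentials.
Baskin and Wunsch \cite{BW} did so on conic manifolds, assuming that geometric
geodesics escape, that no three cone points are collinear, and that no two are
conjugate. These works concern fixed singular operators. Here escape has to be
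deduced from the exponents, collinear and conjugate points are allowed, and the
estimate must hold for every ratio between $\e$ and the wavelength. We know of no
published controllability result for \eqref{eq} with $n\ge2$ and $N\ge2$.

Our main results are as follows. We call $\cS$ \emph{coplanar} if it lies in a
two-dimensional affine plane. We write
\[
M(x)=\frac1A\sum_{j=1}^n\al_j|x-a_j|
\]
for the mean distance from $x$ to the degenerate points.

\begin{theorem}\label{T1}
Assume that $A<2$, or that $A=2$ and $\cS$ is not coplanar. Then there is
$T_*<\infty$ such that, for each $T>T_*$, there are $\e_0,C>0$ with
\begin{equation}\label{obs}
E_\e\le C\iint_\Sigma\Big|\frac{\pt\vp}{\pt\nu}\Big|^2\df S\df t
\end{equation}
for all $\e\in[0,\e_0]$ and all solutions of \eqref{eq}. The constants depend on
$\Om$, $T$, the points and the exponents. If $A<2$, one can take
\begin{equation}\label{time}
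T_*=\frac4{2-A}\,\max_{x\in\overline\Om}M(x)^{1-A/2}.
\end{equation}
\end{theorem}

\begin{theorem}\label{T2}
Under the assumptions of Theorem \ref{T1}, let $T>T_*$, $\e\in[0,\e_0]$ and
$(y^0,y^1)\in L^2(\Om)\times H^{-1}(\Om;w)$. There is $u_\e\in L^2(\Sigma)$ such
that the solution of
\[
\pt_{tt}y-\Div(w_\e\nabla y)=0\ \text{ in }Q,\qquad y=u_\e\ \text{ on }\Sigma,
\qquad (y,\pt_ty)(0)=(y^0,y^1)
\]
satisfies $y(T)=\pt_ty(T)=0$. Moreover,
$\|u_\e\|_{L^2(\Sigma)}\le C(\|y^0\|_{L^2(\Om)}+\|y^1\|_{H^{-1}(\Om;w)})$ with $C$
independent of $\e$.
\end{theorem}

The last theorem shows that the assumption cannot be weakened in the range $A\le2$.

\begin{theorem}\label{T3}
Assume that $A=2$ and $\cS$ is coplanar, or that $A>2$ and $\cS$ lies in an affine
subspace of dimension $N-2$. If $\Om$ contains a sufficiently large ball centered
at $a_1$, then \eqref{obs} fails for every $T$, every $C$, and every sufficiently
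small $\e\ge0$.
\end{theorem}

Thus the configurations that are controllable in every domain are completely
determined when $A\le2$, and for all $A$ when $n\le N-1$. For example, four points
of order $1/2$ in $\R^3$ are controllable in every domain if they form a
tetrahedron, but not if they form a square.

The proof of Theorem \ref{T1} is a maximum principle. The metric $g$ has
nonnegative curvature, and the construction of Cheeger--Gromoll \cite{CG} and
Greene--Wu \cite{GW} gives a convex function. It is too rough to serve as a
multiplier, so we use it to select an extreme event at which unobserved energy
meets $\cS$. At that event all the energy arrives and leaves on one side of the
degenerate point. Proposition \ref{local} shows that neither diffraction nor the
regularized core can produce this. Its proof uses the scattering operator of the
cone \cite{CT} and the antilocality argument of Segal--Goodman and Masuda
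\cite{SG,Ma}. A related uniqueness theorem in flat sectors is proved in
\cite{BFHT}.

Section \ref{S2} introduces the solution spaces and constructs the convex function.
Section \ref{S3} studies the approximate equations near one degenerate point.
Section \ref{S4} proves the three theorems, and Section \ref{S5} lists what remains
open.

\section{Solutions and geometry of equation \eqref{eq}}\label{S2}

\subsection{Solution spaces}

From \eqref{psi}, as in \cite[Section 3]{YG},
\begin{equation}\label{psiprop}
\psi_\e\ge|x|,\qquad 0\le x\cdot\nabla\psi_\e\le\psi_\e,\qquad
\psi_{R\e}(Rx)=R\psi_\e(x).
\end{equation}
Let $H_0^1(\Om;w_\e)$ be the closure of $C_0^\infty(\Om)$ for the norm
$(\int_\Om|u|^2+w_\e|\nabla u|^2)^{1/2}$, and let $H^{-1}(\Om;w_\e)$ be its dual.
Near $a_j$, $w$ is comparable to $|x-a_j|^{\al_j}$. A partition of unity and
\cite[Lemmas 2.1 and 2.2]{YG} therefore give Hardy's inequality at each $a_j$ and
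the compactness of $H^1_0(\Om;w)\subset L^2(\Om)$. Poincar\'e's inequality follows.
Since $w\le w_\e$, the inclusion $H^1_0(\Om;w_\e)\subset H^1_0(\Om;w)$ has norm at
most one.

By the spectral theorem, \eqref{eq} has a unique finite-energy weak solution, also
with a source $f\in L^2(Q)$. A multiplier supported near $\pt\Om$ gives, as in
\cite[Theorem 2.1]{YG},
\begin{equation}\label{hidden}
\|\pt_\nu\vp\|^2_{L^2(\Sigma)}\le C\big(E_\e(0)+\|f\|_{L^2(Q)}^2\big),
\end{equation}
uniformly for small $\e\ge0$.

\subsection{Geodesics}

\begin{notation}\label{N1}
Put $U=\frac12\log w$, so that $g=e^{-2U}\mathrm dx^2$. Let $d$ be the distance of
$g$. As $\al_j<2$, it is finite and induces the usual topology of $\R^N$. A
\emph{geodesic} is a unit-speed geodesic of $g$ in $\R^N\setminus\cS$, and
$\tau\in\Sp$ denotes its Euclidean direction. Balls $B_R$ and angles
$\angle\in[0,\pi]$ are Euclidean.

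When we work near one point $a_j$, we move it to the origin and write
\[
r=|x|,\quad \om=x/r,\quad \al=\al_j,\quad \beta=\al/2,\quad
\ka=\ka_j=1-\al_j/2\in(0,1).
\]
In a fixed ball, and for small $\e$, we have $w_\e=\psi_\e^\al e^{2V}$ with $V$
smooth and independent of $\e$.
\end{notation}

\begin{lemma}\label{geo}
There is $r_0>0$ such that the following hold near $a_j$, for $R\le r_0$.

{\rm(i)} Along a geodesic, $r$ has no local maximum in $B_{r_0}$. Each passage
through $B_{r_0}$ spends a time at most $CR^\ka$ in $B_R$.

{\rm(ii)} If a geodesic issues from $a_j$ at $t=0$, then $\om(t)$ and $\tau(t)$
have a common limit as $t\to0$, called its direction at $a_j$. It spends a time at
least $cR^\ka$ in $B_R$ before leaving it.

{\rm(iii)} If $\gamma_1,\gamma_2$ issue from $a_j$ with directions $\om_1,\om_2$,
then for fixed $\delta>0$ and $s\to0$,
\[
d(\gamma_1(s),\gamma_2(\delta s))\le
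s\sqrt{1+\delta^2-2\delta\cos(\ka\angle(\om_1,\om_2))}+o(s).
\]
In particular, a shortest path can meet $\cS$ only at its ends.
\end{lemma}

\begin{proof}
Hamilton's equations are $\dot x=w\xi$, $\dot\xi=-\nabla U$, with $w|\xi|^2=1$.
Hence, in a small ball,
\[
r\dot r=w\,x\cdot\xi,\qquad
\frac{\mathrm d}{\mathrm dt}(x\cdot\xi)=\ka-x\cdot\nabla V\ge\frac\ka2,\qquad
\Big|\frac{\mathrm d}{\mathrm dt}(x\wedge\xi)\Big|\le Cr,\qquad
|x||\xi|\le Cr^\ka .
\]
This gives (i). In case (ii), $r$ increases, $x\cdot\xi\ge\ka t/2$ and
$|x\wedge\xi|\le Ctr$. So $\angle(\om,\tau)=O(r)$ and
$|\mathrm d\om/\mathrm dr|\le C$. It follows that $\om$ converges and that
$t\sim e^{-V(0)}r^\ka/\ka$.

For the metric $r^{-\al}\mathrm dx^2$, the planar sector between $\om_1$ and $\om_2$
is a flat sector, with radial variable $r^\ka/\ka$ and opening
$\ka\angle(\om_1,\om_2)<\pi$. The straight segment in it gives the bound in (iii).
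For $\delta=1$ this bound is less than $2s$, which proves the last assertion.
\end{proof}

\begin{remark}\label{nomult}
Suppose that a geodesic $\gamma\subset\Om$ joins two points of $\cS$. Then no
$H\in C^1(\overline\Om;\R^N)$ satisfies $\langle D_XH,X\rangle_g\ge c|X|_g^2$ with
$c>0$. Indeed,
\[
\frac{\langle D_XH,X\rangle_g}{|X|_g^2}
=\frac{X\cdot(\nabla H)X}{|X|^2}-H\cdot\nabla U ,
\]
so the inequality forces $H(a_j)=0$ for each $j$. Then $|H|_g=O(r^\ka)$ near $a_j$.
Thus $\langle H,\dot\gamma\rangle_g$ would increase strictly from $0$ to $0$.
\end{remark}

\subsection{A convex function}

\begin{lemma}\label{curv}
If $A\le2$, the sectional curvature of $g$ is nonnegative on $\R^N\setminus\cS$. It
is positive if, in addition, $\cS$ is not coplanar.
\end{lemma}

\begin{proof}
Let $P$ be a two-plane and let $\perp$ denote the component orthogonal to $P$. Put
$\beta_j=\al_j/2$ and $z_j=(x-a_j)^\perp/|x-a_j|^2$. The formula for a conformal
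change of metric and the Cauchy--Schwarz inequality give
\[
e^{-2U}\Sec(P)=\operatorname{tr}_P\nabla^2U-|(\nabla U)^\perp|^2
=2\sum_j\beta_j|z_j|^2-\Big|\sum_j\beta_jz_j\Big|^2
\ge\Big(2-\frac A2\Big)\sum_j\beta_j|z_j|^2 .
\]
The last sum vanishes only if $\cS\subset x+P$.
\end{proof}

\begin{proposition}\label{convex}
Under the assumptions of Theorem \ref{T1}, there are $R$ and $L$, with
$\overline\Om\subset B_R$, such that $b=L-d(\cdot,\pt B_R)$ is positive on
$\overline\Om$ and has the following properties.

{\rm(i)} $b(\gamma(t))^2-t^2$ is convex along every geodesic $\gamma$ in
$\overline\Om$.

{\rm(ii)} For each $j$ there is $\sigma_j\in\Sp$ such that every geodesic issuing
from $a_j$ with direction $\om$ satisfies
\[
\liminf_{t\downarrow0}\frac{b(\gamma(t))-b(a_j)}t
\ge\cos(\ka_j\angle(\om,\sigma_j)).
\]

{\rm(iii)} If $A<2$ and $T$ exceeds the number \eqref{time}, one can arrange that
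$2\max_{\overline\Om}b<T$.
\end{proposition}

\begin{proof}
Let $x\in\overline\Om\setminus\cS$, and take a shortest path from $x$ to $\pt B_R$,
of length $l$. By Lemma \ref{geo} it avoids $\cS$. Move its initial point along a
geodesic with unit velocity $X=X^\parallel+X^\perp$, and keep its other end on
$\pt B_R$. Let the normal part of the variation field be $f(s)$ times the parallel
transport of $X^\perp$, with $f(0)=1$. The length $\mathcal L(t)$ of the varied
path bounds the distance to $\pt B_R$ from above. It satisfies
$|\mathcal L'(0)|=|X^\parallel|_g$ and $\mathcal L''(0)=I(f)|X^\perp|_g^2$, where
\[
I(f)=\int_0^l(f'^2-\Sec\cdot f^2)\df s-k\,f(l)^2 .
\]
Here $k=e^U(R^{-1}-\pt_rU)$ is the principal curvature of $\pt B_R$ at the end
point.

Suppose that we can choose $f$ with $I(f)\le-1/b(x)$. Then $(L-\mathcal L(t))^2$
touches $b^2$ from below at $t=0$, and its second derivative there is at least $2$.
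This implies (i).

{\it Step 1: The case $A<2$.} Put $\varkappa=1-A/2$. Then
$k=\varkappa R^{-\varkappa}(1+O(R^{-1}))$. So we may choose $L>\max(1/k)$ with
$L=R^\varkappa/\varkappa+o(1)$ as $R\to\infty$. The index form is nonnegative on
variations fixing $x$. Testing it with $f(s)=s$ gives $0\le l-kl^2$. Hence $l<L$,
that is, $b(x)>0$. As $L-\max(1/k)>0$ is a uniform lower bound, $b$ is also
positive on $\cS$. For $f(s)=1+s/b(x)$ we get
\[
I(f)\le\frac{l}{b^2}-\frac{L}{b^2}=-\frac1b .
\]
The arithmetic-geometric mean inequality gives $\sqrt w\le M^{A/2}$, and
$|\nabla M|\le1$. So $M^\varkappa/\varkappa$ is $1$-Lipschitz for $d$. On $\pt B_R$
it equals $R^\varkappa/\varkappa+o(1)$. Therefore
$b\le M^\varkappa/\varkappa+o(1)$ on $\overline\Om$, which proves (iii).

{\it Step 2: The case $A=2$.} Now $d(\overline\Om,\pt B_R)\to\infty$. By Lemma
\ref{curv}, $\Sec\ge k_0>0$ on the compact set where $d(\cdot,\Om)\le1$ and
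$d(\cdot,\cS)\ge1/(4n)$. A shortest path spends at least half of its first unit of
time in this set. With $f(s)=1-s/l$ and $R$ large, we obtain
$I(f)\le1/l-k_0/8\le-k_0/16$. It suffices to take $L$ so large that $b\ge16/k_0$ on
$\overline\Om$.

{\it Step 3: Proof of {\rm(ii)}.} Let $\gamma_1$ be a shortest path from $a_j$ to
$\pt B_R$, and let $\sigma_j$ be its direction. Then
$b(\gamma(\delta s))\ge b(a_j)+s-d(\gamma_1(s),\gamma(\delta s))$. Apply Lemma
\ref{geo}(iii) and divide by $\delta s$. Let $s\to0$, and then $\delta\to0$.
\end{proof}

\section{Approximations near a degenerate point}\label{S3}

In this section only, $w$ stands for $\psi_\e^\al e^{2V}$, where $\e\ge0$, $V$ is
smooth and $V(0)=0$. A nonzero value of $V(0)$ is removed by dividing the equation
by a constant. For $\la>0$ and $F\in L^2$, we consider weak solutions of
\begin{equation}\label{helm}
-\Div(w\nabla u)-\la^2u=F
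\end{equation}
with finite local energy
\[
\cE(R)=\int_{B_R}\big(\la^2|u|^2+w|\nabla u|^2\big)\df x .
\]
When $\e=0$ we also require $r^{-\ka}u\in L^2_{\rm loc}$. In our application this is
Hardy's inequality. The semiclassical parameter at scale $R$ is
$h(R)=1/(\la R^\ka)$.

\subsection{The multiplier estimate}

The multiplier of \cite{YG}, used on balls, gives a bound of the Morrey--Campanato
type studied in \cite{PV}.

\begin{lemma}\label{morrey}
Let $u$ solve \eqref{helm} in $B_4$, with $|\nabla V|\le1$. For almost every $R$
with $\max\{\e,\la^{-1/\ka}\}\le R\le4$,
\begin{equation}\label{rellich}
(\ka-2R\|\nabla V\|_\infty)\,\cE(R)\le(1+Ch(R))R\,\cE'(R)
+CR^\ka\|F\|_{L^2}\,\cE(R)^{1/2}.
\end{equation}
For all $R$ in this range,
\begin{equation}\label{mor}
R^{-\ka}\cE(R)\le C\big(\cE(4)+\|F\|_{L^2}^2\big).
\end{equation}
If $V=F=0$ and $u$ solves \eqref{helm} on $\R^N$, then
$R^{-\ka}\cE(R)\le C\liminf_{K\to\infty}K^{-\ka}\cE(K)$ for all
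$R\ge\max\{\e,\la^{-1/\ka}\}$. The constants depend only on $N$ and $\al$.
\end{lemma}

\begin{proof}
Multiply \eqref{helm} by $2x\cdot\nabla\bar u+(N-\ka)\bar u$, integrate over $B_R$
and take real parts:
\begin{align*}
&\int_{B_R}\Big[\ka\la^2|u|^2+\Big(2-\ka-\frac{x\cdot\nabla w}{w}\Big)w|\nabla u|^2\Big]
=R\int_{\pt B_R}\big(\la^2|u|^2+2w|\pt_ru|^2-w|\nabla u|^2\big)\\
&\qquad+(N-\ka)\operatorname{Re}\int_{\pt B_R}w\bar u\,\pt_ru
+\operatorname{Re}\int_{B_R}F\big(2x\cdot\nabla\bar u+(N-\ka)\bar u\big).
\end{align*}
If $\e=0$, first integrate over $B_R\setminus B_s$. The inner boundary terms are
bounded by $Cs\int_{\pt B_s}(\la^2|u|^2+w|\nabla u|^2+r^{-2\ka}|u|^2)$. The
integrand is in $L^1(B_R)$, so they tend to zero along a sequence $s\to0$.

By \eqref{psiprop}, $x\cdot\nabla w\le(\al+2r|\nabla V|)w$. Moreover,
$\sqrt w/\la\le CRh(R)$ on $\pt B_R$, while $r/\sqrt w\le CR^\ka$ and
$1/\la\le R^\ka$ in $B_R$. This gives \eqref{rellich}. For $Y=R^{-\ka}\cE$ we
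deduce
\[
RY'\ge-C\big(h(R)+R^{\ka/2}\big)Y-CR^{\ka/2}\|F\|_{L^2}^2 ,
\]
and $RY'\ge-Ch(R)Y$ if $V=F=0$. Since
$\int_{\la^{-1/\ka}}^\infty h(R)\df R/R=1/\ka$, Gronwall's inequality proves both
remaining claims.
\end{proof}

\subsection{A uniqueness lemma on the sphere}

Put $\mu_0=(N-2+\al)/2>0$ and $\cN=\ka^{-1}(-\Delta_{\Sp}+\mu_0^2)^{1/2}$. Let
$\Pi_l$ be the projection onto spherical harmonics of degree $l$, and let $\nu_l$ be
the corresponding eigenvalue of $\cN$.

\begin{lemma}\label{anti}
Let $f_\pm\in L^2(\Sp)$ vanish on $\{\angle(\om,\sigma)<\vartheta_\pm\}$, where
$\vartheta_\pm>0$ and $\vartheta_++\vartheta_->\pi/\ka$. Suppose that
$\|\Pi_l(f_++ie^{-i\pi\cN}f_-)\|_{L^2}=O(e^{-cl})$ for every $c>0$. Then
$f_+=f_-=0$.
\end{lemma}

\begin{proof}
Take $\phi\in L^2$ supported in a small cap about $\sigma$, and put
$\Phi_\pm(s)=(e^{-is\cN}f_\pm,\phi)$. These functions are bounded and continuous
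for $\operatorname{Im}s\le0$, and holomorphic for $\operatorname{Im}s<0$. By
assumption,
\begin{equation}\label{shift}
\Phi_+(s)+i\Phi_-(s+\pi)\quad\text{is the restriction of an entire function.}
\end{equation}
The operator $\cos(s\cN)$ has propagation speed $1/\ka$. If the cap is small enough,
there are therefore $s_\pm>0$, with $s_++s_->\pi$, such that
$\Phi_\pm(s)+\Phi_\pm(-s)=0$ for $-s_\pm<s<s_\pm$.

Define $\Phi_\pm(s)=-\Phi_\pm(-s)$ in the upper half-plane. By Morera's theorem,
$\Phi_\pm$ is holomorphic across $(-s_\pm,s_\pm)$. The intervals $(-s_+,s_+)$ and
$(-\pi-s_-,-\pi+s_-)$ overlap, so \eqref{shift} persists in the upper half-plane.

Let $Z_\pm\subset\R$ be the set of nonremovable singularities of $\Phi_\pm$. We have
$Z_\pm=-Z_\pm$ and $Z_+=Z_--\pi$. Thus $Z_+$ is symmetric about both $0$ and $-\pi$,
and it does not meet $[-\pi,0]$. Hence $Z_\pm=\emptyset$. So $\Phi_\pm$ is entire,
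bounded and odd, and therefore zero.

As the $\nu_l$ are distinct, $(\Pi_lf_\pm,\phi)=0$ for each $l$ and each $\phi$. A
spherical harmonic vanishing on a cap is zero.
\end{proof}

\subsection{A one-sided estimate}

\begin{notation}\label{N2}
Fix $\sigma\in\Sp$, $v\in\R$ and $\delta>0$ with $|v|+\delta<1$. Put
\[
G_0(\om)=\cos(\ka\angle(\om,\sigma)),\qquad G_\pm=\max\{G_0\mp v+\delta,0\},
\]
\[
\cO(u)=w|\nabla u-\om\,\pt_ru|^2+G_+|\sqrt w\,\pt_ru+i\la u|^2
+G_-|\sqrt w\,\pt_ru-i\la u|^2 .
\]
On a wave travelling in the direction $\tau$, this form has the symbol
\begin{equation}\label{osym}
\cO(\om,\tau)=1-(\om\cdot\tau)^2+G_+(\om)(1+\om\cdot\tau)^2
+G_-(\om)(1-\om\cdot\tau)^2 .
\end{equation}
The symbol vanishes exactly when $\tau=\pm\om$ and $G_0(\om)\le\pm v-\delta$.

We call $q\in C^\infty(\Sp\times\Sp)$ \emph{monotone} if $q(\om,\tau)$ is
nondecreasing along all geodesics of the cone metric $r^{-\al}\mathrm dx^2$.
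\end{notation}

\begin{lemma}\label{mono}
The function $\om\cdot\tau$ is monotone. There are $G\in C^\infty(\Sp)$ with
$|G-G_0|\le\delta/4$ and a monotone function $q_G$ with
$q_G(\om,\pm\om)=\pm G(\om)$.
\end{lemma}

\begin{proof}
Write $\vartheta=\angle(\om,\sigma)$. For $0<\vartheta<\pi$, the spherical Hessian of
$G_0$ has the eigenvalues $-\ka^2\cos\ka\vartheta$ and, if $N\ge3$,
$-\ka\sin\ka\vartheta\cot\vartheta$. Both are at least $-\ka^2G_0$, because
$t\cot t$ decreases on $(0,\pi)$. At $\sigma$ the function $G_0$ is smooth, and at
$-\sigma$ it has a convex corner. So $G_0''+\ka^2G_0\ge0$ in distributions along
every great circle. Averaging over rotations close to the identity gives a smooth
$G$ with the same property and $|G-G_0|\le\delta/4$.

Set $q_G=G(\om)\,\om\cdot\tau+\ka^{-1}\nabla_{\Sp}G(\om)\cdot\tau$. On a nonradial
geodesic of the cone, $\om$ moves along a great circle. If $s$ is the polar angle
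measured from the point closest to the origin, then $|\ka s|<\pi/2$ and
\[
\om\cdot\tau=\sin\ka s,\qquad q_G=G\sin\ka s+\ka^{-1}G'\cos\ka s,\qquad
q_G'=\ka^{-1}(G''+\ka^2G)\cos\ka s\ge0 .
\]
On radial geodesics both functions are constant.
\end{proof}

\begin{proposition}\label{local}
Let $0\le\e_k\to0$, $\la_k\to\infty$, and $V_k\to0$ in $C^\infty(\overline{B_4})$
with $V_k(0)=0$. Let $u_k$ solve the corresponding equations \eqref{helm} in $B_4$,
with
\[
\cE_k(4)\le1,\qquad\|F_k\|_{L^2}\to0,\qquad\int_{1<|x|<2}\cO(u_k)\df x\to0 .
\]
Then $\cE_k(1)\to0$.
\end{proposition}

\begin{proof}
We pass to subsequences freely. We use the semiclassical calculus and
semiclassical measures as in \cite[Chapters 4 and 5]{Zw}. The proof has six steps.

{\it Step 1: Rescaling.} Let $R_k$ be the smallest power of $2$ that is at least
$\max\{\e_k,\la_k^{-1/\ka}\}$. For $R_k\le R\le1$, the function
$u_k^R(y)=\la_kR^{(N-\ka)/2}u_k(Ry)$ solves
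\begin{equation}\label{resc}
-h^2\Div(w^R\nabla u_k^R)-u_k^R=hF^R,\qquad h=h(R),\quad
w^R=\psi_{\e_k/R}^\al\,e^{2V_k(Ry)},
\end{equation}
where $\|F^R\|_{L^2}=R^{\ka/2}\|F_k\|_{L^2}$. By \eqref{mor},
\begin{equation}\label{growth}
\int_{B_K}\big(|u_k^R|^2+h^2w^R|\nabla u_k^R|^2\big)\df y\le CK^\ka,
\qquad1\le K\le4/R .
\end{equation}

{\it Step 2: A flux that is almost monotone in the scale.} Let
$p(y,\xi)=|y|^\al|\xi|^2-1$. Choose $\zeta\in C_0^\infty(\{1/8<|y|<4\})$ equal to
one for $1/4\le|y|\le3$. Let $c$ be a real symbol with compact support over
$\{1/2\le|y|\le2\}$. For $8R_k\le R\le1$ define, with the Weyl quantization,
\[
W_R(c)=\big(\operatorname{Op}_{h(R)}(c)\,\zeta u_k^R,\ \zeta u_k^R\big).
\]
On the support of $\zeta$ we have $w^R-|y|^\al=R\,o(1)$ in $C^\infty$, where $o(1)$
is uniform in $R$. So the commutator of $\operatorname{Op}_h(c)$ with \eqref{resc},
and the sharp G\aa rding inequality, give
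\begin{equation}\label{calc}
|W_R(\{p,c\})|\le C_ch(R)+R^{\ka/2}o(1),\qquad
W_R(c)\ge-C_ch(R)\ \text{ if }c\ge0 .
\end{equation}

Let $\chi$ be smooth, with $\chi=1$ on $[0,1]$, $\chi'<0$ on $(1,2)$ and $\chi=0$ on
$[2,\infty)$. For a monotone $q$, put
\[
\tilde q=q(y/|y|,\xi/|\xi|)\,\chi(4|p|),\qquad
J_k(R)=-W_R\big(\tilde q\,\{p,\chi(|y|)\}\big).
\]
Then $\{p,\tilde q\}\ge0$. The map $(y,\xi)\mapsto(2y,2^{-\beta}\xi)$ preserves $p$
and $\tilde q$, so a change of variables shows that
\[
J_k(R/2)=-W_R\big(\tilde q\,\{p,\chi(2|y|)\}\big)+O(h(R)^\infty).
\]
The error comes only from the change of cutoff. With
$\chi_0=\chi(|y|)-\chi(2|y|)\ge0$, \eqref{calc} yields
\[
J_k(R)-J_k(R/2)=W_R(\chi_0\{p,\tilde q\})-W_R(\{p,\chi_0\tilde q\})+O(h(R)^\infty)
\ge-Ch(R)-R^{\ka/2}o(1).
\]
Both errors are summable over dyadic scales. Hence, for each power of two $K\ge8$,
\begin{equation}\label{neck}
J_k(KR_k)\le J_k(1)+CK^{-\ka}+o(1).
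\end{equation}

{\it Step 3: The unit scale.} For a pair $m=(m_+,m_-)$ of finite positive measures on
$\Sp$, write
\[
\cF(q;m)=\int q(\om,\om)\df m_+-\int q(\om,-\om)\df m_- .
\]
Let $\mu^1$ be a semiclassical measure of $u_k^1$ over $\{1<|y|<2\}$. It is carried
by $\{p=0\}$ and by the zero set of \eqref{osym}, where $\tau=\xi/|\xi|$. Restrict
$|\{p,\chi(|y|)\}|\,\mu^1$ to $\{\tau=\pm\om\}$, and let $m^1_\pm$ be its image under
$\om$. Then
\begin{equation}\label{top}
J_k(1)\to\cF(q;m^1),\qquad
m_\pm^1\ \text{ is carried by }\{G_0\le\pm v-\delta\}.
\end{equation}
In the next two steps we construct a pair $m^0$, independent of $q$, such that
\begin{itemize}
\item[(a)] $\lim_{K\to\infty}\lim_{k\to\infty}J_k(KR_k)=\cF(q;m^0)$;
\item[(b)] if $m^0_\pm$ is carried by $\{G_0\le\pm v-\delta/2\}$ for both signs, then
$m^0=0$.
\end{itemize}
The sets in (b) are $\{\angle(\om,\sigma)\ge\vartheta_\pm\}$, where
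$\vartheta_\pm=\ka^{-1}\arccos(\pm v-\delta/2)>0$. Note that
$\vartheta_++\vartheta_->\pi/\ka$. We may assume that $h(R_k)\to\bar h\in[0,1]$ and
$\e_k/R_k\to\bar\e\in[0,1]$.

{\it Step 4: The core when $\bar h>0$.} By \eqref{growth}, $u_k^{R_k}\to z$ in
$L^2_{\rm loc}(\R^N\setminus\{0\})$, and $z$ satisfies the bound \eqref{growth} for
all $K\ge1$. It solves $-\bar h^2\Div(\psi_{\bar\e}^\al\nabla z)=z$ away from the
origin, and also at the origin if $\bar\e>0$.

Put $\rho=r^\ka/\ka$. For $r>\bar\e$, the substitution $r^{-\mu_0}Z(\rho/\bar h)$
turns the radial equation of degree $l$ into Bessel's equation of order $\nu_l$.
Finite energy at the origin selects one real radial solution, up to a factor. Hence,
for $r\ge1$,
\[
\Pi_lz=r^{-\mu_0}Z_l(\rho/\bar h)\,\phi_l(\om),
\]
where $\phi_l$ is a spherical harmonic and $Z_l$ is a real cylinder function.

If $\bar\e=0$, then $Z_l=J_{\nu_l}$. If $\bar\e>0$ and $l(l+N-2)>\bar h^{-2}$, the
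radial equation shows that the regular solution is positive and increasing on
$(0,1]$. So $Z_l'/Z_l\ge0$ at $s_1=1/(\ka\bar h)$. At this fixed point, as
$\nu\to\infty$,
\[
J_\nu'/J_\nu\sim\nu/s_1,\qquad Y_\nu'/Y_\nu\sim-\nu/s_1,\qquad
|J_\nu/Y_\nu|\le(C/\nu)^{2\nu}.
\]
For large $l$ we may therefore write $Z_l=J_{\nu_l}+t_lY_{\nu_l}$, where, at $s_1$,
\[
|t_l|=\Big|\frac{J_{\nu_l}}{Y_{\nu_l}}\Big|\,
\frac{|J_{\nu_l}'/J_{\nu_l}-Z_l'/Z_l|}{|Y_{\nu_l}'/Y_{\nu_l}-Z_l'/Z_l|}
\le2\Big(\frac C{\nu_l}\Big)^{2\nu_l}.
\]
The large-argument asymptotics of Bessel functions give
\[
\Pi_lz=r^{-(N-\ka)/2}\big(e^{i\rho/\bar h}f_{+,l}+e^{-i\rho/\bar h}f_{-,l}+o(1)\big),
\qquad\|f_{+,l}\|=\|f_{-,l}\|,
\]
and, for large $l$,
\begin{equation}\label{scat}
f_{+,l}=-ie^{-i\pi\nu_l}\,\frac{1-it_l}{1+it_l}\,f_{-,l}.
\end{equation}

The modes are orthogonal for the energy in $B_K$. The energy of $\Pi_lz$, divided by
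$K^\ka$, tends to a fixed positive multiple of $\|f_{-,l}\|^2$. So \eqref{growth}
shows that $f_\pm=\sum_lf_{\pm,l}\in L^2(\Sp)$. The last part of Lemma \ref{morrey}
gives $K^{-\ka}\|\Pi_lz\|^2_{L^2(B_K)}\le C\|f_{-,l}\|^2$ for all $K\ge1$ and all
$l$. We may thus sum the asymptotics. With $h_K=\bar hK^{-\ka}$,
\[
K^{(N-\ka)/2}z(Ky)-|y|^{-(N-\ka)/2}\big(e^{i\rho/h_K}f_++e^{-i\rho/h_K}f_-\big)\to0
\quad\text{in }L^2_{\rm loc}(\R^N\setminus\{0\}).
\]
This proves (a) with $m^0_\pm=2|f_\pm|^2\df\om$. Property (b) follows from
\eqref{scat} and Lemma \ref{anti}.

{\it Step 5: The core when $\bar h=0$.} Now $\bar\e\ge1/2$, and $w^{R_k}$ converges
in $C^2_{\rm loc}$ to $\psi_{\bar\e}^\al>0$. A semiclassical measure $\mu^0$ of
$u_k^{R_k}$ is carried by $\{\psi_{\bar\e}^\al|\xi|^2=1\}$ and is invariant under the
Hamiltonian flow.

By \eqref{psiprop}, $x\cdot\xi$ increases at a rate bounded below along this flow.
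So, on each trajectory, $r$ decreases from infinity and then increases to infinity.
Let $\om_\pm$ be the limits of $\om$ as $t\to\pm\infty$; then $\tau\to\pm\om_\pm$.
By invariance, $\mu^0$ is the integral of $\mathrm dt$ along trajectories against a
measure $\fm^0$ on the set of trajectories. Each trajectory spends a time
$\sim cK^\ka$ in $B_K$, with the same $c>0$. So $\fm^0$ is finite, by
\eqref{growth} and Fatou's lemma. Moreover,
\[
\lim_kJ_k(KR_k)=-\iint q(\om,\tau)\frac{\mathrm d}{\mathrm dt}\chi(r/K)\df t\df\fm^0
\ \longrightarrow\ \int\big(q(\om_+,\om_+)-q(\om_-,-\om_-)\big)\df\fm^0
\]
as $K\to\infty$, since the inner integral is bounded by $2\sup|q|$. This proves (a),
with $m^0_\pm$ the image of $\fm^0$ under $\om_\pm$.

For (b), let $\vartheta=\angle(\om,\tau)$ and
$\iota=x\cdot\nabla\psi_{\bar\e}/\psi_{\bar\e}\in[0,1]$. Radial trajectories are
straight lines. On the others, with respect to Euclidean arclength,
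\[
\vartheta'=-(1-\beta\iota)\frac{\sin\vartheta}r,\qquad
|\tau'|=\beta\iota\,\frac{\sin\vartheta}r\le\frac\beta\ka|\vartheta'| .
\]
Hence $\angle(\om_+,-\om_-)\le\pi\beta/\ka=\pi/\ka-\pi$. By the triangle inequality,
$\angle(\om_+,\sigma)+\angle(\om_-,\sigma)\le\pi/\ka$ on every trajectory. The
hypothesis of (b) therefore forces $\fm^0=0$.

{\it Step 6: Conclusion.} By \eqref{neck}, \eqref{top} and (a),
\begin{equation}\label{order}
\cF(q;m^0)\le\cF(q;m^1)\qquad\text{for every monotone }q .
\end{equation}
Let $\Psi$ be smooth and nondecreasing, and let it vanish exactly on $(-\infty,0]$.
By Lemma \ref{mono}, the two functions
\[
q_\pm=\pm\Psi\big(\pm(q_G-v)+\tfrac34\delta\big)\,\Psi(\pm\,\om\cdot\tau)
\]
are monotone, and
$\cF(q_\pm;m)=\Psi(1)\int\Psi(G\mp v+\frac34\delta)\df m_\pm$. This vanishes for
$m=m^1$, by \eqref{top}. So it vanishes for $m=m^0$. Hence $m^0_\pm$ is carried by
$\{G_0\le\pm v-\delta/2\}$, and (b) gives $m^0=0$.

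Now apply \eqref{order} to $q=q_G-v$:
\[
0\le\int(G-v)\df m^1_++\int(G+v)\df m_-^1
\le-\tfrac34\delta\,\big(m^1_+(\Sp)+m^1_-(\Sp)\big).
\]
Thus $\mu^1=0$. Since $h\nabla u_k^1$ is locally bounded in $L^2$, it follows that
$\la_ku_k\to0$ in $L^2_{\rm loc}(\{1<|x|<2\})$. Caccioppoli's inequality then gives
$\cE_k(7/4)-\cE_k(5/4)\to0$. Integrating \eqref{rellich} over $5/4<R<7/4$, we obtain
$\cE_k(1)\to0$.
\end{proof}

\begin{corollary}\label{cor}
Fix $V$ smooth near the origin, and $\sigma,v,\delta$ as in Notation \ref{N2}. For
each $\eta>0$ there is $C_\eta$ with the following property. If $R\le1/C_\eta$,
$0\le\e\le R/C_\eta$ and $\la R^\ka\ge C_\eta$, then solutions of \eqref{helm} in
$B_{4R}$ satisfy
\[
\cE(R)\le\eta\,\cE(4R)+C_\eta\int_{R<|x|<2R}\cO(u)\df x
+C_\eta R^{2\ka}\|F\|_{L^2(B_{4R})}^2 .
\]
\end{corollary}

\begin{proof}
Otherwise take a counterexample for each $C_\eta=k$. Rescale it by $x=Ry$, so that
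$(\e,\la,V,F)$ becomes $(\e/R,\la R^\ka,V(R\,\cdot),R^{2\ka}F(R\,\cdot))$, and
normalize $\cE_k(4)=1$. The hypotheses of Proposition \ref{local} hold, but
$\cE_k(1)\ge\eta$.
\end{proof}

\section{Observability}\label{S4}

\subsection{Uniform observability}

We return to the weight $w$ of Section \ref{S1}. We need two classical facts about
$\Box=\pt_{tt}-\Div(w\nabla)$ on $X=(0,T)\times(\R^N\setminus\cS)$, where $w$ is
positive and analytic.

\smallskip\noindent
{\bf(U)} \emph{The global Holmgren theorem} \cite{John}. Let
$\vp\in H^1_{\rm loc}(X)$ solve $\Box\vp=0$ and vanish on $(0,T)\times O$, with $O$
open. If $x$ is joined to $O$ by a path in $\R^N\setminus\cS$ of $g$-length $l$, then
$\vp=0$ near $(t,x)$ whenever $|t-T/2|<T/2-l$.

\smallskip\noindent
{\bf(P)} \emph{Transport of defect measures} \cite{GL,Bu,BG}. Let real functions
$\vp_k$, extended by zero outside $\Om$, tend weakly to zero in $H^1_{\rm loc}(X)$.
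Suppose that, on each compact subset of $X$ and for large $k$, they solve the
Dirichlet problem for $\Box$ in $Q$. Suppose also that $\pt_\nu\vp_k\to0$ in
$L^2(\Sigma)$. Then, along a subsequence, there is a positive measure $\mu$ on
$X\times\Sp$ such that
\begin{equation}\label{defect}
\iint|c_0\pt_t\vp_k+\sqrt w\,c\cdot\nabla\vp_k|^2\df x\df t
\to\int(c_0-c\cdot\tau)^2\df\mu
\end{equation}
for all $(c_0,c)\in C_c(X;\R^{1+N})$. The measure $\mu$ is invariant under the
geodesic flow, with $\dot t=1$ and without reflection.

\smallskip
There is no reflection in (P) because the boundary term in the transport equation is
given by the defect measure of $\pt_\nu\vp_k$, which is zero here.

\medskip\noindent{\bf Proof of Theorem \ref{T1}.}
By Proposition \ref{convex}, it suffices to treat $T>2\max_{\overline\Om}b$. Suppose
that the conclusion fails. Then there are $0\le\e_k\to0$ and real solutions $\vp_k$
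of \eqref{eq} with $E_{\e_k}=1$ and $\|\pt_\nu\vp_k\|_{L^2(\Sigma)}\to0$.

{\it Step 1: The weak limit is zero.} The $\vp_k$ are bounded in the energy space of
$w$. So a subsequence converges to some $\vp$, weakly in that space and strongly in
$L^2(Q)$. Since $(w_{\e_k}-w)/\sqrt{w_{\e_k}}\to0$ uniformly, $\vp$ is a weak
solution of \eqref{eq} with $\e=0$. Since $\pt_\nu\vp_k\to0$, its extension by zero
solves $\Box\vp=0$ in $X$.

Along a shortest path from $x\in\Om\setminus\cS$ to $\pt B_R$, the function $b$
increases at unit rate. This path avoids $\cS$ and leaves $\overline\Om$ within
length $\max_{\overline\Om}b<T/2$. By (U), $\vp=0$ for $t$ near $T/2$. Hence $\vp=0$.

Let $\mu$ be the measure given by (P). It is carried by $\{x\in\overline\Om\}$.

{\it Step 2: Estimates near a degenerate point.} Fix $j$, use Notation \ref{N1}, and
let $\varrho\in C_0^\infty(0,T)$ be real. The function
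\[
u_k(\la,x)=\int e^{i\la t}\varrho(t)\vp_k(x,t)\df t
\]
solves \eqref{helm} with weight $w_{\e_k}$. Here $F_k$ is the transform of
$2\varrho'\pt_t\vp_k+\varrho''\vp_k$, so it is bounded in $L^2(\R\times\Om)$. We have
$u_k\to0$ in $L^2(\R\times\Om)$ and
\[
\int_\Om w_{\e_k}|\nabla u_k|^2\df x=\la^2\|u_k\|^2+\operatorname{Re}(F_k,u_k).
\]
So any bounded range of $\la$ contributes $o(1)$ to the energy. Negative frequencies
are handled by complex conjugation.

For large $|\la|$, apply \eqref{mor} after a fixed dilation, and integrate in $\la$.
By Plancherel's theorem,
\[
\limsup_k\int_0^T\!\!\int_{B_R}\varrho^2
\big(|\pt_t\vp_k|^2+w_{\e_k}|\nabla\vp_k|^2\big)\df x\df t\le C_\varrho R^\ka .
\]
Thus no energy concentrates on $\cS$. By \eqref{defect} and $E_{\e_k}=1$, the time
marginal of $\mu$ is Lebesgue measure. Also,
\[
I(R):=\int_{|x|<R}\varrho^2\df\mu\le C_\varrho R^\ka .
\]
In the same way, Corollary \ref{cor} gives, for any $\sigma,v,\delta$ as in Notation
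\ref{N2} and all small $R$,
\begin{equation}\label{key}
I(R)\le\eta I(5R)+C_\eta\int_{R\le|x|\le2R}\varrho^2\,\cO(\om,\tau)\df\mu
+C_{\eta,\varrho}R^{2\ka}.
\end{equation}

{\it Step 3: Decomposition into rays.} A \emph{ray} is a maximal trajectory of the
flow in $X\times\Sp$. By invariance, $\mu$ is the integral of $\mathrm dt$ along rays
against a measure $\fm$ on the set of rays. Almost every ray stays in
$\overline\Om$. Each of its two ends lies at $t=0$, at $t=T$, or on
$(0,T)\times\cS$.

For almost every time, the rays present at that time have mass one. By Lemma
\ref{geo}(i), a ray with both ends on $\cS$ lasts at least some $c_0>0$. Any other ray
is present at all times close to $0$ or at all times close to $T$. Hence $\fm$ is
finite.

Call $(t,a_j)\in(0,T)\times\cS$ \emph{active} if, for each neighborhood of $t$, the
rays that begin or end at $a_j$ at a time in that neighborhood have positive mass.
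The active set is closed in $(0,T)\times\cS$. For almost every ray, each end in
$(0,T)\times\cS$ is active.

{\it Step 4: An extreme active point.} Choose $\theta\in(0,1)$ with
$\theta T^2/4>\max_{\overline\Om}b^2$, and put
\[
\Theta(t,x)=b(x)^2-\theta(t-T/2)^2 .
\]
For $x\in\overline\Om$, $\Theta$ is negative near $t=0$ and $t=T$, and positive near
$t=T/2$. Along almost every ray, $\Theta-(1-\theta)t^2$ is convex.

The rays present near $t=T/2$ have positive mass. By convexity, each has an end where
$\Theta>0$. So $\Theta$ attains a positive maximum $\Theta_*$ on the active set, at
some point $(t_0,a_j)$. At both ends of almost every ray we have $\Theta\le\Theta_*$.
Put
\[
\sigma=\sigma_j,\qquad v=\frac{\theta(t_0-T/2)}{b(a_j)} .
\]
Then $|v|<1$, because $\Theta_*>0$.

Consider such a ray that begins (sign $+$) or ends (sign $-$) at $a_j$ at a time $t$
near $t_0$. Let $\om$ be the limit of $x/|x|$ at that end. The duration $l$ of the
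ray is at least $c_1=\min\{c_0,t_0/2,(T-t_0)/2\}$. Let $f(s)$, $0\le s\le l$, be the
value of $\Theta$ on the ray at time $t\pm s$. Proposition \ref{convex}(ii) and
convexity give
\[
2b(a_j)G_0(\om)\mp2\theta(t-T/2)\le f'(0^+)
\le\frac{\Theta_*-\Theta(t,a_j)}{l}-(1-\theta)l .
\]
The right side is at most $-(1-\theta)c_1+O(|t-t_0|)$. Hence there are $\delta>0$,
with $|v|+\delta<1$, and an open interval $\mathcal I\ni t_0$ such that
\begin{equation}\label{side}
G_0(\om)\le\pm v-\delta
\end{equation}
for almost all rays with an end in $\mathcal I\times\{a_j\}$.

{\it Step 5: The contradiction.} Take $\varrho\in C_0^\infty(\mathcal I)$ with
$\varrho(t_0)\ne0$. On a single ray, the quantity
\[
R^{-\ka}\int_{\{R\le|x(t)|\le2R\}}\varrho^2\,\cO(\om,\tau)\df t
\]
is bounded independently of $R$ and of the ray, by Lemma \ref{geo}(i). It is zero for
small $R$ unless the ray has an end in $\mathcal I\times\{a_j\}$. In that case it
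tends to zero, by Lemma \ref{geo}(ii), \eqref{side} and \eqref{osym}. By dominated
convergence, the integral in \eqref{key} is $o(R^\ka)$.

The finite number $I_0=\limsup_{R\to0}R^{-\ka}I(R)$ therefore satisfies
$I_0\le5^\ka\eta I_0$ for each $\eta>0$. So $I_0=0$. On the other hand, $(t_0,a_j)$
is active, and Lemma \ref{geo}(ii) with Fatou's lemma gives $I_0>0$. This
contradiction proves the theorem. \qed

\begin{remark}
Let $A<2$ and $\varkappa=1-A/2$. The function $M^\varkappa/\varkappa$ is
$1$-Lipschitz for $d$. By finite propagation speed, \eqref{obs} requires
\[
T\ge\frac4{2-A}\Big(\min_{\pt\Om}M^\varkappa-\min_{\overline\Om}M^\varkappa\Big).
\]
So \eqref{time} is optimal for one point at the center of a ball. For any fixed
configuration and $\Om=B_R$, it is optimal up to a bounded error as $R\to\infty$.
\end{remark}

\subsection{Exact null controllability}

\noindent{\bf Proof of Theorem \ref{T2}.}
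By \eqref{hidden}, the controlled problem has a unique solution defined by
transposition. A control $u_\e$ steers it to rest exactly when
\[
\iint_\Sigma w\,u_\e\,\pt_\nu\vp\df S\df t=\langle y^1,\vp^0\rangle-(y^0,\vp^1)
\]
for all solutions $\vp$ of \eqref{eq}. Since $w\le w_\e$, the right side is bounded
by $C(\|y^0\|_{L^2}+\|y^1\|_{H^{-1}(\Om;w)})E_\e^{1/2}$. By \eqref{obs}, it is a
bounded functional of $\pt_\nu\vp\in L^2(\Sigma)$, uniformly in $\e$. The Riesz
representation theorem provides $u_\e$ and its bound. \qed

\subsection{Failure of observability}

\noindent{\bf Proof of Theorem \ref{T3}.}
We first find a closed geodesic in $\R^N\setminus\cS$.

Let $A=2$ and let $\cS$ lie in a plane. The plane is the fixed set of an isometry of
$g$, so it is totally geodesic. Identify it with $\mathbb C$. For large $|z|$ the
metric is $|f(z)\,\mathrm dz|^2$, where
\[
f(z)=z^{-1}\prod_j(1-a_j/z)^{-\al_j/2}=z^{-1}+O(z^{-2})
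\]
is holomorphic. The function $\zeta=z\exp\int_\infty^z(f(s)-s^{-1})\df s$ is a
conformal coordinate near infinity, and in it the metric is
$|\mathrm d\zeta/\zeta|^2$. Large circles $|\zeta|=\text{const}$ are closed
geodesics.

Let $A>2$ and let $\cS$ lie in an affine subspace $P$ of dimension $N-2$. The
rotations about $P$ are isometries of $g$. Their Killing field has squared length
$\operatorname{dist}(x,P)^2/w(x)$. This function tends to zero on $P$, because each
$\al_j<2$, and at infinity, because $A>2$. So it has a positive maximum. The orbit of
a Killing field through a critical point of its length is a geodesic, and here it is
a circle.

In either case, suppose that $\Om$ contains the closed geodesic, and let $\e$ be
smaller than its Euclidean distance from $\cS$. Then $w_\e=w$ is smooth near it. For
each $T$, the Gaussian beam construction \cite{Ra} gives functions $\phi_k$,
supported in a small neighborhood of the geodesic, with initial energy one and
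$\|\Box\phi_k\|_{L^2(Q)}\to0$. Let $\vp_k$ solve \eqref{eq} with the same initial
data. By \eqref{hidden}, $\pt_\nu\vp_k=\pt_\nu(\vp_k-\phi_k)\to0$ in $L^2(\Sigma)$.
So \eqref{obs} fails. \qed

\section{Concluding Remarks}\label{S5}

For one degenerate point, the condition $\al<2$ plays two roles. It puts the point at
finite travel time from the boundary, and it makes large spheres convex. With several
points these roles separate. The first requires $\al_j<2$ for each $j$, and this is
all that Section \ref{S3} uses. The second involves the total order $A$. At $A=2$
large spheres become asymptotically totally geodesic, and the outcome is decided by
whether the curvature is strictly positive.

Three questions are not settled here. We observe on the whole boundary, whereas
\cite{YG} needs only $\{x\cdot\nu>0\}$ when $n=1$. The time \eqref{time} stays bounded
when points collide, but we have not shown that the constant in \eqref{obs} does.
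Finally, for $A>2$ we have proved failure only for configurations contained in a
subspace of codimension two.

\end{document}
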